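# Topological rigidity and structural stability for bilinear and affine control flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control flows of bilinear systems on $\mathbb R^d$, $d\ge2$, with compact convex control range are classified up to topological conjugacies preserving the control, under the accessibility rank condition on projective space. Unless the flows are uniformly hyperbolic, conjugacy forces the coefficient matrices to be simultaneously similar, apart from an explicit radial deformation of conformal systems. An analogous result holds for affine systems under an additional resonance condition, which cannot be omitted. It follows that an arbitrary affine control flow is structurally stable with respect to its coefficients if and only if it is uniformly hyperbolic.

## 1 Introduction

For autonomous linear differential equations, the topological conjugacy classes were determined by Kuiper [14] and Ladis [15]. A conjugacy retains only the dimensions of the stable and unstable subspaces, but it retains the center part up to similarity. The present paper treats the corresponding problem for the flows of affine control systems

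$$\dot x(t)=A_0x(t)+a_0+\sum_{i=1}^m u_i(t)\,[A_ix(t)+a_i],\qquad u(t)\in\Omega. \tag{1}$$

The system is bilinear if all $a_i$ vanish. Our conjugacies leave the control unchanged and transform the state by a homeomorphism which may depend on the entire past and future of the control.

The topological classification of control flows was taken up by Ayala, Colonius, and Kliemann [1] for bilinear systems and by Colonius and Santana [7] for affine systems; cf. also the Grobman–Hartman theorem of Baratchart, Chyba, and Pomet [2]. In the uniformly hyperbolic case the stable dimension is the only invariant. Colonius and Santana [8] lift an affine flow to a linear flow and single out a central Selgrade bundle. For uniformly hyperbolic flows this is a line bundle, which they describe using a conjugacy to the linear part. This raises the question of what conjugacy means when the central bundle is larger, and we are not aware of a published classification in that case. Rigidity is known for more restrictive transformations, such as pointwise transformations of state and control (Baratchart and Pomet [3]) or fiberwise linear conjugacies of cocycles (e.g., Sadovskaya [18]).

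Our approach starts from the theorem of Selgrade [21] that a linear flow over a chain transitive base has a nontrivial bounded solution unless it is uniformly hyperbolic. From one such solution we construct a quotient space on which the conjugacy does not depend on the past of the control. Arbitrary pieces of control can then be inserted into the past, and the conjugacy has to respect the resulting group action. The use of limits of long transitions is in the spirit of the moduli of Palis [16].

We obtain the following results for $d\ge2$ and compact convex $\Omega$ with nonvoid interior. Theorem 10 classifies all bilinear systems satisfying the accessibility rank condition on projective space. Two of them are conjugate exactly when they are uniformly hyperbolic with equal stable dimension, or their matrices are simultaneously similar, or they are conformal and differ by a radial deformation. Thus a single nontrivial bounded solution makes the whole system rigid, including its hyperbolic directions. No genericity, controllability, or condition on periodic controls is required.

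For affine systems satisfying the same rank condition, Theorem 14 proves the corresponding rigidity provided that the interior of the system semigroup contains an element with an eigenvalue of modulus one. Theorem 16 deduces a classification on an open and dense set of affine systems. It also shows, without any rank condition, that structural stability holds exactly when the central Selgrade bundle is a line bundle. Affine systems which are neither uniformly hyperbolic nor resonant in the above sense are not classified here, and Example 19 shows that they need not be rigid.

The paper is organized as follows. Section 2 recalls control flows, uniform hyperbolicity, and system semigroups. Section 3 derives algebraic consequences of accessibility. Bilinear systems are classified in Section 4, and Section 5 treats resonant affine systems. Section 6 characterizes structural stability and presents examples.

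## 2 Preliminaries

In this section we fix notation and state the known results which will be used.

### 2.1 Control flows and conjugacy

Throughout, $d\ge2$, $m\ge1$, and $\Omega\subset\mathbb R^m$ is compact and convex with nonvoid interior. The set

$$\mathcal U=\{u\in L^\infty(\mathbb R,\mathbb R^m)\mid u(t)\in\Omega\text{ a.e.}\}$$

is compact and metrizable in the weak$^*$ topology, and the shift $\theta_tu=u(t+\cdot)$ is chain transitive. For a system $\Sigma$ of the form (1) on $V=\mathbb R^d$, let $\psi(t,u)$ be the affine solution map from time $0$ to time $t$ and let $\varphi(t,u)$ be its linear part. The control flow $\Psi_t(u,x)=(\theta_tu,\psi(t,u)x)$ is continuous; cf. [6, Chapter 4]. Objects belonging to a second system $\Sigma'$ on $V'=\mathbb R^d$ with the same control range carry a prime.

**Definition 1.** The systems $\Sigma$ and $\Sigma'$ are *conjugate* if there is a homeomorphism $(u,x)\mapsto(u,h_u(x))$ from $\mathcal U\times V$ onto $\mathcal U\times V'$ with

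$$h_{\theta_tu}\circ\psi(t,u)=\psi'(t,u)\circ h_u\quad\text{for all }t\in\mathbb R,\ u\in\mathcal U. \tag{2}$$

They are *affinely equivalent* if one can take $h_u(x)=Px+q$ with constant $P$ and $q$. This means that $A_i'=PA_iP^{-1}$ and $a_i'=Pa_i-A_i'q$ for $i=0,\dots,m$.

Let $E^+(u)$ and $E^-(u)$ be the sets of initial values whose solutions are bounded for $t\ge0$ and for $t\le0$, respectively. Each depends only on the restriction of $u$ to the corresponding half line. We will use three elementary facts about a conjugacy.

**(C1)** If $u_n\to u$, then $h_{u_n}\to h_u$ and $h_{u_n}^{-1}\to h_u^{-1}$ locally uniformly. Convergence of $u_n$ is not affected by changing $u_n$ outside $[-T_n,T_n]$, where $T_n\to\infty$.

**(C2)** By compactness of $\mathcal U$, the maps $h_u$ and $h_u^{-1}$ send bounded sets to bounded sets, uniformly in $u$. Hence $h_u(E^\pm(u))=E'^{\pm}(u)$.

**(C3)** If $u$ is $\tau$-periodic, then $h_u$ conjugates the maps $\psi(\tau,u)$ and $\psi'(\tau,u)$.

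**Definition 2.** Let $\mathfrak g$ be the Lie algebra generated by $A_0,\dots,A_m$. The system is *projectively accessible* if $\mathfrak gx+\mathbb Rx=V$ for all $x\ne0$. It is *conformal* if, for some inner product, every $A_i$ is the sum of a multiple of the identity and a skew-symmetric map.

Projective accessibility is the usual rank condition for the system induced by the linear part on $\mathbb PV$. It implies that the connected group $G$ with Lie algebra $\mathfrak g$ is transitive on $\mathbb PV$, hence irreducible on $V$.

### 2.2 Uniform hyperbolicity

A system is *uniformly hyperbolic* if $\mathcal U\times V$ is the direct sum of two invariant subbundles for the linear part, one uniformly exponentially contracted and the other uniformly exponentially expanded. Either of them may be trivial. The next result is due to Selgrade [21]; cf. also Sacker and Sell [17].

**Theorem 3.** *A linear flow over a compact chain transitive base is uniformly hyperbolic if and only if it has no nontrivial solution which is bounded on $\mathbb R$.*

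The classification in this case goes back to [1, 7]. We include the short argument.

**Proposition 4.** *Uniform hyperbolicity is invariant under conjugacy. Two uniformly hyperbolic systems are conjugate if and only if their stable bundles have the same dimension.*

**Proof.** A uniformly hyperbolic system has exactly one bounded solution for every control. Its initial value $e(u)$ is continuous in $u$, and $x\mapsto x-e(u)$ is a conjugacy to the linear part; cf. [7] and [8, Theorem 24]. Conversely, existence and uniqueness of bounded solutions imply uniform hyperbolicity by Theorem 3. Thus (C2) shows that uniform hyperbolicity and the stable dimension $\dim E^+(u)$ are invariant.

Now consider two linear parts with equal stable dimension. On the stable bundles use the norms given by $\int_0^\infty|\varphi(t,u)x|^2dt$. Every nontrivial orbit meets the unit sphere bundle exactly once. Since $\mathcal U$ is contractible, the two stable bundles are isometrically isomorphic over $\mathcal U$. Restrict such an isomorphism to the sphere bundles and extend it along orbits. The uniform exponential estimates give continuity of this map and its inverse at the zero section. The unstable bundles are treated by reversing time, and the direct sum of the two maps is a conjugacy. ∎

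### 2.3 System semigroups

A *word* is a piecewise constant function $w:[0,\tau)\to\Omega$ with $\tau>0$. Its periodic extension is denoted by $\bar w$.

Given square matrices $X_0,\dots,X_m$, let $H$ be the connected Lie group whose Lie algebra they generate. The *system semigroup* $S\subset H$ consists of the transition matrices of $\dot g=(X_0+\sum u_iX_i)g$ along words. Interiors are always taken in the Lie group topology of $H$. These notions apply to affine systems through the lift to $\mathbb R^{d+1}$ used in [8], and to pairs of systems through block diagonal matrices.

**Lemma 5.** *(i) The set $\operatorname{int}S$ is a path connected two-sided ideal of $S$, and its closure contains $S$ and the identity.*

*(ii) If $p$ is a Lie group homomorphism from $H$ onto a Lie group, then $p(\operatorname{int}S)=\operatorname{int}p(S)$.*

**Proof.** For (i) see [12, Chapter 3] and [9, Theorem 3.2 and Lemma 3.6]. In (ii) one inclusion holds because $p$ is open. For $g\in\operatorname{int}p(S)$ choose $\sigma\in\operatorname{int}S$ so close to the identity that $gp(\sigma)^{-1}=p(\sigma_1)$ for some $\sigma_1\in S$. Then $g=p(\sigma_1\sigma)$ and $\sigma_1\sigma\in\operatorname{int}S$. ∎

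## 3 Weights of projectively accessible systems

This section describes the group generated by the linear parts of two projectively accessible systems driven by the same control. For the structure theory of semisimple groups we refer to Helgason [10, Chapters VI and IX].

Let $\mathfrak h\subset\mathfrak{gl}(V)\oplus\mathfrak{gl}(V')$ be generated by the pairs $(A_i,A_i')$, with connected group $H$ and system semigroup $S$. An element of $H$ acts on $V$ and on $V'$, and we use the same symbol for both actions. Taking $\Sigma'=\Sigma$ covers the case of a single system.

Both modules are irreducible. Hence $\mathfrak h=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple or zero and $\mathfrak z$ is the center. By Schur's lemma, $\mathfrak z$ acts on $V$ by real scalars or by elements of $\mathbb R+\mathbb RJ$, where $J$ is an invariant complex structure.

Choose a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$. By the unitary trick, $V$ has an inner product for which $\mathfrak k$ and $J$ are skew-symmetric and $\mathfrak p$ is symmetric. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with root spaces $\mathfrak s_\alpha$, and use the Killing form to measure lengths in $\mathfrak a^*$ and $\mathfrak p^*$. Then $V$ is the orthogonal sum of its weight spaces $V_\mu$, $\mu\in\mathfrak a^*$.

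Let $\mathfrak c$ be the centralizer of $\mathfrak a$ in $\mathfrak h$ and $C$ the corresponding connected group. Since $\mathfrak c\subset\mathfrak k+\mathfrak a+\mathfrak z$, each $X\in\mathfrak c$ acts on $V_\mu$ as a real scalar $\chi_\mu(X)$ plus a skew-symmetric map. The same constructions apply to $V'$.

For nonzero $x,y\in V$ write $x\sim y$ if

$$|gx|/|x|=|gy|/|y|\quad\text{for all }g\in H.$$

This is an $H$-invariant equivalence relation. A subspace is called *saturated* if it contains the equivalence class of each of its nonzero elements.

**Lemma 6.** *(i) All weights of $V$ have the same length. They vanish if and only if $\Sigma$ is conformal.*

*(ii) Let $\mu$ be a weight and $\alpha$ a root. If $\langle\alpha,\mu\rangle\ge0$, then $\mathfrak s_\alpha V_\mu=0$. If $\langle\alpha,\mu\rangle>0$, then $2\langle\alpha,\mu\rangle=|\alpha|^2$.*

*(iii) Any two nonzero elements of a weight space are equivalent.*

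*(iv) If $x\sim y$ and $x_n\to x$, there are $y_n\to y$ with $y_n\sim x_n$ for large $n$. In particular, limits of saturated subspaces are saturated.*

**Proof.** (i) Each choice of positive roots gives an Iwasawa decomposition

$$H=\exp\mathfrak k\,\exp\mathfrak z\,\exp\mathfrak a\,\exp\mathfrak n. \tag{3}$$

The last two factors fix the line through a highest weight vector. Hence $\exp\mathfrak k\exp\mathfrak z$ is transitive on $\mathbb PV$. Define $\Theta(x)\in\mathfrak p^*$ by $\Theta(x)(Y)=\langle Yx,x\rangle/|x|^2$. Its length is invariant under this transitive group, hence constant.

For $0\ne x\in V_\mu$ the functional $\Theta(x)$ equals $\mu$ on $\mathfrak a$. It vanishes on the orthogonal complement of $\mathfrak a$ in $\mathfrak p$, which lies in the sum of the root spaces. Thus $|\mu|=|\Theta(x)|$ is independent of $\mu$.

If the weights vanish, then $\mathfrak p=\operatorname{Ad}(\exp\mathfrak k)\mathfrak a$ acts trivially and $\Sigma$ is conformal. Conversely, for a conformal system $\mathfrak s=[\mathfrak h,\mathfrak h]$ acts with imaginary eigenvalues, so the weights vanish.

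(ii) If $\langle\alpha,\mu\rangle\ge0$, then $|\mu+\alpha|>|\mu|$, so $\mu+\alpha$ is not a weight. Suppose that $\langle\alpha,\mu\rangle>0$. Choose $E\in\mathfrak s_\alpha$ and $F\in\mathfrak s_{-\alpha}$ such that $[E,F]\in\mathfrak a$ is dual to $\alpha$. For $0\ne x\in V_\mu$ we get $EFx=\langle\alpha,\mu\rangle x\ne0$. Hence $\mu-\alpha$ is a weight and $|\mu-\alpha|=|\mu|$.

(iii) Choose the positive roots so that $\mu$ is dominant. By (ii), $\exp\mathfrak n$ fixes $V_\mu$ pointwise. The group $\exp\mathfrak a$ acts on $V_\mu$ by scalars, and the other factors in (3) are similarities of $V$.

(iv) The orbit map of $H$ onto $\mathbb PV$ is a submersion. Hence $x_n=r_ng_nx$ with $r_n\ne0$ and $g_n\to1$. Take $y_n=g_ny$. ∎

The next lemma adapts a familiar argument for open semigroups; cf. San Martin [19].

**Lemma 7.** *Let $g\in\operatorname{int}S$. For a suitable choice of $\mathfrak k,\mathfrak p,\mathfrak a$ there are $X\in\mathfrak a+\mathfrak z$ and $n\ge1$ such that $e^X\in\operatorname{int}S$ and the eigenvalues of $e^X$ and $g^n$ on $V$ have the same moduli.*

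**Proof.** Write $g=z\,s_es_hs_u$. Here $z\in\exp\mathfrak z$, and $s_e,s_h,s_u$ are commuting elliptic, hyperbolic, and unipotent elements of the closed connected matrix group with Lie algebra $\mathfrak s$. The eigenvalues of $g$ and $zs_h$ have the same moduli.

If $s_u=e^E\ne1$, apply the Jacobson–Morozov theorem in the centralizer of $s_es_h$, which is reductive in $\mathfrak s$. It provides an $\mathfrak{sl}_2$-triple in this centralizer with nilpositive element $E$ and nilnegative element $F$. For $\varepsilon>0$ the element $e^{E-\varepsilon F}$ is elliptic and commutes with $s_e$ and $s_h$. Replacing $s_u$ by it, with $\varepsilon$ small, we obtain $zs_hk\in\operatorname{int}S$, where $k$ is elliptic and commutes with $s_h$. If $s_u=1$, take $k=s_e$.

Elements of finite order are dense in the compact abelian group topologically generated by $k$. Hence we may assume $k^n=1$, and then $(zs_h)^n\in\operatorname{int}S$. Finally, every hyperbolic element lies in $\exp\mathfrak a$ for a suitable choice of the Cartan decomposition and of $\mathfrak a$. ∎

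## 4 Classification of bilinear control flows

In this section both systems are bilinear. If $h$ is a conjugacy, so is $x\mapsto h_u(x)-h_u(0)$. We therefore assume $h_u(0)=0$ for all $u$.

First we find a quotient on which the conjugacy is independent of the past.

**Lemma 8.** *Let $h$ be a conjugacy of projectively accessible bilinear systems which are not uniformly hyperbolic. Then there are $u^+\in\mathcal U$ and saturated subspaces $K\subsetneq D\subset V$ and $K'\subset D'\subset V'$ with the following property. If $u$ and $\tilde u$ coincide with $u^+$ on $[0,\infty)$, then $h_u(D)=D'$, and for $x,\tilde x\in D$,*

$$x-\tilde x\in K\iff h_u(x)-h_{\tilde u}(\tilde x)\in K'. \tag{4}$$

**Proof.** **Step 1:** There are $u_n\in\mathcal U$ and $t_n\to\infty$ such that the norms of

$$L_n:=\varphi(t_n,u_n)|_{E^+(u_n)}$$

are bounded and bounded away from zero.

By Theorem 3 some control $u$ has a nontrivial solution $x(\cdot)$ which is bounded on $\mathbb R$. The function $t\mapsto\|\varphi(t,u)|_{E^+(u)}\|$ is bounded for $t\ge0$. If it does not tend to zero, take $u_n=u$ and suitable times $t_n$.

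Otherwise take $u_n=\theta_{-n}u$. The continuous function $t\mapsto\|\varphi(t,u_n)|_{E^+(u_n)}\|$ then tends to zero. At $t=n$ it is at least $|x(0)|/\sup_s|x(s)|$. Hence it takes this value at some $t_n\ge n$.

**Step 2:** By (2) and (C2), the maps $L_n'=\varphi'(t_n,u_n)|_{E'^+(u_n)}$ also have bounded norms. After passing to a subsequence,

$$u_n\to u^+,\qquad\theta_{t_n}u_n\to u^\infty,$$

and the graphs of $L_n$ and $L_n'$ converge to the graphs of linear maps $L:D\to V$ and $L':D'\to V'$. Here $L\ne0$. Put $K=\ker L$ and $K'=\ker L'$.

Let $u$ coincide with $u^+$ on $[0,\infty)$. Define $\hat u_n$ to be $u$ on $(-\infty,0)$ and $u_n$ on $[0,\infty)$. Then $\hat u_n\to u$ and, by (C1), $\theta_{t_n}\hat u_n\to u^\infty$. Replacing $u_n$ by $\hat u_n$ changes neither $L_n$ nor $L_n'$.

For $x\in D$ choose $x_n\in E^+(u_n)$ with $x_n\to x$. Passing to the limit in (2) gives $h_u(x)\in D'$ and

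$$L'h_u(x)=h_{u^\infty}(Lx).$$

The same argument for the inverse conjugacy shows $h_u(D)=D'$. The right-hand side above does not depend on $u$, and $h_{u^\infty}$ is injective. This proves (4).

**Step 3:** Every $\varphi(t,u)$ is a limit of transition matrices of words, so it stretches equivalent vectors by the same factor. Hence $E^+(u_n)$ is saturated, and so is $D$ by Lemma 6(iv).

If $0\ne x\in K$ and $y\sim x$, choose $x_n\in E^+(u_n)$ with $x_n\to x$, and $y_n\sim x_n$ with $y_n\to y$. Then $|L_ny_n|/|y_n|=|L_nx_n|/|x_n|\to0$, so $y\in K$. The primed subspaces are treated in the same way. ∎

The next proposition converts independence of the past into equivariance.

**Proposition 9.** *Under the assumptions of Lemma 8, and for a suitable choice of $\mathfrak k,\mathfrak p,\mathfrak a$, there are nonzero sums of weight spaces $V_*\subset V$ and $V_*'\subset V'$ and a $C$-equivariant homeomorphism $\eta:V_*\to V_*'$ with $\eta(0)=0$.*

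**Proof.** By Lemma 7 there is $\gamma=ze^Y\in\operatorname{int}S$ with $z\in\exp\mathfrak z$ and $Y\in\mathfrak a$. Perturbing $Y$, we may assume that distinct weights take distinct values at $Y$. Let $v$ be a word of duration $\tau$ with transition $\gamma$. Take $u^+,D,K,D',K'$ from Lemma 8 and put $D_n=\gamma^{-n}D$, and similarly for the other three subspaces.

Since $zx\sim x$, saturated subspaces are $z$-invariant. Hence $D_n=e^{-nY}D$. The exterior powers of $Y$ are diagonalizable over $\mathbb R$, so $D_n$ converges to a $Y$-invariant subspace $D_\infty$. This subspace is the sum of its intersections with the weight spaces. By Lemma 6(iii) and (iv), it is a sum of entire weight spaces. The same holds for the limits $K_\infty,D_\infty',K_\infty'$. Thus the quotients $D_\infty/K_\infty\ne0$ and $D'_\infty/K'_\infty$ can be identified, as $C$-modules, with sums of weight spaces $V_*$ and $V_*'$.

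Choose a neighborhood $U$ of the identity in $C$ with $U\gamma\subset S$. For $c\in U$ let $u_n^c$ be the control which consists of

- $\bar v$ on $(-\infty,(n-1)\tau)$,
- followed by a word with transition $c\gamma$,
- followed by $u^+|_{[0,\infty)}$.

The transition from time $0$ to the beginning of the last piece is $\gamma^nc$, since $c$ commutes with $\gamma$. Put $f_n^c=c\circ h_{u_n^c}\circ c^{-1}$. By (2), the map $\gamma^nf_n^c\gamma^{-n}$ equals $h_u$ for a control $u$ which coincides with $u^+$ on $[0,\infty)$. Lemma 8 therefore yields $f_n^c(D_n)=D_n'$ and, for $x,\tilde x\in D_n$,

$$x-\tilde x\in K_n\iff f_n^c(x)-f_n^1(\tilde x)\in K_n'.$$

Now $u_n^c\to\bar v$. With $f=h_{\bar v}$, the maps $f_n^c$ converge locally uniformly to $cfc^{-1}$, and their inverses converge as well. Any pair in $D_\infty$ with difference in $K_\infty$ is a limit of pairs in $D_n$ with difference in $K_n$, and likewise for the primed spaces. Hence $cfc^{-1}(D_\infty)=D'_\infty$ and, for $x,\tilde x\in D_\infty$,

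$$x-\tilde x\in K_\infty\iff cf(c^{-1}x)-f(\tilde x)\in K_\infty'.$$

For $c=1$ this says that $f$ induces a homeomorphism $\eta$ of the quotients. For $\tilde x=x$ it says that $\eta$ commutes with $c$. Since $U$ generates $C$, the assertion follows. ∎

We can now prove the classification.

**Theorem 10.** *Two projectively accessible bilinear systems $\Sigma$ and $\Sigma'$ are conjugate if and only if one of the following conditions holds.*

*(a) Both are uniformly hyperbolic, with stable bundles of the same dimension.*

*(b) There is $P\in GL(d,\mathbb R)$ with $A_i'=PA_iP^{-1}$ for $i=0,\dots,m$.*

*(c) Both are conformal, and there are $P\in GL(d,\mathbb R)$ and central elements $Z\in\mathfrak g$, $Z'\in\mathfrak g'$ of positive trace such that*

$$A_i'-c_iZ'=P(A_i-c_iZ)P^{-1},\qquad c_i:=\frac{\operatorname{tr}A_i}{\operatorname{tr}Z},\quad i=0,\dots,m.$$

**Proof.** Suppose that the systems are conjugate. By Proposition 4 we may assume that neither is uniformly hyperbolic. Let $\eta$ be given by Proposition 9.

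**Step 1:** Either both systems are conformal or neither is, and $\eta(V_\mu)=V'_\mu$ for some common weight $\mu$.

If $\Sigma$ is conformal, its only weight is $0$. Then $V_*=V$, and $V_*'=V'$ by invariance of dimension. By equivariance, $\exp\mathfrak a$ acts trivially on $V'$ too. Thus $\mathfrak a=0$, $\mathfrak c=\mathfrak h$, and $\Sigma'$ is conformal. The roles of the two systems can be exchanged.

Otherwise all weights are nonzero. Take $V_\mu\subset V_*$. The set

$$\{x\in V_*\mid e^{-tY}x\to0\text{ as }t\to\infty\text{ for all }Y\in\mathfrak a\text{ with }\mu(Y)>0\}$$

is the sum of the weight spaces in $V_*$ whose weights are positive multiples of $\mu$. By Lemma 6(i) it equals $V_\mu$. The map $\eta$ sends it onto the corresponding subset of $V_*'$, which must therefore be $V'_{\kappa\mu}$ for some $\kappa>0$. Choose a root $\alpha$ with $\langle\alpha,\mu\rangle>0$. Lemma 6(ii), applied to both modules, gives $\kappa=1$.

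**Step 2:** Let $\mathfrak c_0=\ker\chi_\mu\subset\mathfrak c$. Then there is a linear $\mathfrak c_0$-equivariant isomorphism $T:V_\mu\to V'_\mu$.

The sign of $\chi_\mu(X)$ determines whether the orbits of $e^{tX}$ in $V_\mu$ tend to zero in forward or in backward time. Hence $\chi_\mu(X)$ and $\chi'_\mu(X)$ have the same sign. In particular, $\mathfrak c_0$ acts by skew-symmetric maps on both spaces.

By the Kuiper–Ladis theorem [14, 15], topologically conjugate linear flows with purely imaginary spectrum have similar generators. Thus $e^X$ has the same trace on $V_\mu$ and on $V'_\mu$ for every $X\in\mathfrak c_0$. By analyticity, the two orthogonal representations of the connected group with Lie algebra $\mathfrak c_0$ have the same character, so they are equivalent. (For compact connected groups this conclusion is known; cf. Schultz [20].)

**Step 3:** If the systems are not conformal, then (b) holds.

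Here $\mathfrak c=\mathfrak c_0+\mathfrak a$, and $\mathfrak a$ acts on both weight spaces by the scalar $\mu$. Hence the graph $\Gamma$ of $T$ is $\mathfrak c$-invariant. Choose the positive roots so that $\mu$ is dominant. By Lemma 6(ii) the positive root spaces annihilate $\Gamma$.

By the Poincaré–Birkhoff–Witt theorem, the $\mathfrak h$-submodule of $V\oplus V'$ generated by $\Gamma$ is obtained by repeatedly applying negative root vectors to $\Gamma$. Its $\mu$-weight space is therefore $\Gamma$. So it is nonzero and contains neither $V$ nor $V'$. By irreducibility it is the graph of an $\mathfrak h$-isomorphism $P:V\to V'$, which proves (b).

**Step 4:** If the systems are conformal, then (b) or (c) holds.

Here $\mathfrak c=\mathfrak h$ and $\chi_\mu=\frac1d\operatorname{tr}_V$. If $\chi_\mu=0$, then (b) holds with $P=T$. Otherwise there is $(Z,Z')\in\mathfrak z$ with $\operatorname{tr}Z>0$, and $\operatorname{tr}Z'>0$ by Step 2. The pairs $(A_i-c_iZ,A_i'-c_iZ')$ belong to $\mathfrak c_0$, so (c) holds with $P=T$.

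**Step 5:** Each condition is sufficient.

For (a) this is Proposition 4, and for (b) it is clear. In case (c), the maps $B_i=A_i-c_iZ$ and $PB_iP^{-1}$ have trace zero, hence are skew-symmetric for the respective inner products. Then $P^*P$ commutes with all $B_i$, so by polar decomposition we may assume that $P$ is an isometry. Define a homeomorphism $F:V\to V'$ by

$$F(0)=0,\qquad F(e^{sZ}x)=e^{sZ'}Px\quad\text{for }|x|=1,\ s\in\mathbb R.$$

The solution maps have the form $\varphi(t,u)=e^{rZ}O$ and $\varphi'(t,u)=e^{rZ'}POP^{-1}$, with the same $r\in\mathbb R$ and the same orthogonal map $O$. In each product the exponential commutes with the orthogonal factor. Hence $h_u=F$ is a conjugacy. ∎

## 5 Resonant affine systems

In this section we turn to affine systems. They need not have any bounded solutions, so a different argument is required. It uses the drift produced by an eigenvalue $1$.

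Let $S_G\subset G$ be the system semigroup of the linear part of $\Sigma$. The following condition is modeled on the notion of nonhyperbolicity in Colonius, Santana, and Setti [9].

**Definition 11.** The system $\Sigma$ is *resonant* if some element of $\operatorname{int}S_G$ has an eigenvalue of modulus one.

In Lemma 12 and Proposition 13, the notation of Section 3 refers to $G$ alone.

**Lemma 12.** *If $\Sigma$ is projectively accessible and resonant, then for a suitable $\mathfrak a$ there is $X\in\mathfrak a+\mathfrak z$ such that $g=e^X$ lies in $\operatorname{int}S_G$ and is the identity on some weight space $V_\mu$.*

**Proof.** Lemma 7 gives $e^X\in\operatorname{int}S_G$ such that $X$ acts on some $V_\mu$ as zero or as a real multiple of $J$. Multiplying $X$ by a number close to $1$, we can arrange that $e^X$ has finite order on $V_\mu$. Now take a power. ∎

Let $\hat{\mathfrak h}\subset\mathfrak{aff}(V)\oplus\mathfrak{aff}(V')$ be the Lie algebra generated by a pair of affine systems, and let $\hat S$ be the corresponding system semigroup. Denote by $W\subset V\oplus V'$ the ideal of pure translations in $\hat{\mathfrak h}$.

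**Proposition 13.** *Let $\Sigma$ be projectively accessible and resonant, and let $\Sigma'$ be any affine system conjugate to $\Sigma$. Then $W$ does not contain $V\oplus0$.*

**Proof.** Suppose that $V\oplus0\subset W$. Then the first component of an element of $\operatorname{int}\hat S$ can be changed by any small translation while the second component is kept fixed. Take $g=e^X$ and $\mu$ from Lemma 12.

**Case 1:** None of the functionals $\chi_\nu$ vanishes identically on $\mathfrak a+\mathfrak z$.

Since $\chi_\mu(X)=0$, we can choose $X_1\in\mathfrak a+\mathfrak z$ close to $X$ such that $g_1=e^{X_1}\in S_G$ is hyperbolic, $\chi_\mu(X_1)<0$, and $\chi_\nu(X_1)>0$ whenever $\chi_\nu(X)>0$. The stable and unstable subspaces $V^s$ and $V^u$ of $g_1$ are sums of weight spaces. We have $V_\mu\subset V^s$, and $g$ acts on each weight space in $V^s$ as a real or complex scalar of modulus at most one.

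Let $v$ be a word of duration $\tau$ whose transition for $\Sigma$ has linear part $g_1$. Move the origin of $V$ to the fixed point of this transition. The transition is then $g_1$ itself, and $E^-(\bar v)=V^u$.

By Lemma 5(ii) there is $(\psi,\psi')\in\operatorname{int}\hat S$ with $\psi(x)=gx+b$. Perturbing $b$, we may assume that its orthogonal projection $b_0$ to $V^s\cap\ker(g-I)$ is nonzero. For small $\delta>0$, the map $\tilde\psi(x)=gx+(1+\delta)b$ satisfies $(\tilde\psi,\psi')\in\hat S$. Let $w$ and $\tilde w$ be words for these two pairs.

Denote by $y_N$ the $V^s$-component of $\sum_{j=0}^{N-1}g^jb$. Summing geometric series gives $y_N=Nb_0+O(1)$. Put $N_n=\lfloor1/|g_1^nb_0|\rfloor$. Then $|g_1^ny_{N_n}|\to1$, so along a subsequence $g_1^ny_{N_n}$ converges to a unit vector $y\in V^s$.

Let $u_n$ equal $\bar v$ on $[-n\tau,\infty)$, preceded by $N_n$ copies of $w$, which are preceded by infinitely many copies of $v$. Define $\tilde u_n$ in the same way using $\tilde w$. Then

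$$E^-(u_n)=V^u+g_1^ny_{N_n},\qquad E^-(\tilde u_n)=V^u+(1+\delta)g_1^ny_{N_n}.$$

The words $w$ and $\tilde w$ have the same transition for $\Sigma'$, so $E'^-(u_n)=E'^-(\tilde u_n)$. By (C2), the map $h_{\tilde u_n}^{-1}\circ h_{u_n}$ sends $E^-(u_n)$ onto $E^-(\tilde u_n)$. Both sequences of controls converge to $\bar v$, so these maps converge locally uniformly to the identity. It follows that $y\in V^u+(1+\delta)y$, a contradiction.

**Case 2:** Some $\chi_\nu$ vanishes identically on $\mathfrak a+\mathfrak z$.

By Lemma 6(i) the only weight is $0$, and $G$ consists of orthogonal maps. Thus $g=I$, and hence $\operatorname{int}S_G=G$. The following argument is in the spirit of Bonnard, Jurdjevic, Kupka, and Sallet [5].

The first components of the elements of $\operatorname{int}\hat S$ form a semigroup $\mathcal O$ whose linear parts exhaust $G$. The translations in $\mathcal O$ form a nonvoid open additive semigroup $\mathcal T\subset V$. Choose $b\ne0$ and $\varepsilon>0$ such that the ball $B(b,\varepsilon)$ lies in $\mathcal T$.

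By irreducibility, a nonzero linear functional is not identically zero on $Gb$, and its mean over the compact orbit $\overline Gb$ is zero. It therefore takes positive values on $Gb$. Hence the convex cone generated by $Gb$ is $V$, and $-b$ is a finite sum $\sum_jr_jk_jb$ with $r_j>0$ and $k_j\in G$.

Compose the translation by $\lfloor Nr_j\rfloor b$ on the left and on the right with fixed elements of $\mathcal O$ having linear parts $k_j$ and $k_j^{-1}$. Adding the resulting translations gives $q_N\in\mathcal T$ with $q_N=-Nb+O(1)$. For large $N$ we also have $-q_N\in B(Nb,N\varepsilon)\subset\mathcal T$. Thus $0\in\mathcal T$.

Consequently $(\mathrm{id},\psi')\in\operatorname{int}\hat S$ for some $\psi'$. By (C3), the map $\psi'$ is topologically conjugate both to the identity and to a small nonzero translation. This is impossible. ∎

We also need the following result of Hochschild and Serre [11, Theorem 10]. If $\mathfrak h$ is reductive and $M$ is a finite dimensional completely reducible module without nonzero invariant vectors, then $H^1(\mathfrak h,M)=0$. A *common equilibrium* of (1) is a point $p$ with $A_ip+a_i=0$ for all $i$.

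**Theorem 14.** *Let $\Sigma$ be a projectively accessible resonant affine system, and let $\Sigma'$ be conjugate to $\Sigma$.*

*(i) Suppose that $\Sigma'$ is projectively accessible. Then the systems are affinely equivalent, or each has a common equilibrium and, after these are moved to the origin, they satisfy condition (c) of Theorem 10.*

*(ii) If the vector fields of $\Sigma$ generate $\mathfrak{aff}(V)$, then the systems are affinely equivalent, without any further assumption on $\Sigma'$.*

**Proof.** (i) By Lemmas 12 and 5(ii) there is $(\psi,\psi')\in\operatorname{int}\hat S$ such that the linear part of $\psi$ has the eigenvalue $1$. For an affine map this holds precisely when the map does not have exactly one fixed point. By (C3) the linear part of $\psi'$ also has the eigenvalue $1$. Hence $\Sigma'$ is resonant.

Proposition 13 now shows that the $\mathfrak h$-module $W$ contains neither $V$ nor $V'$. Therefore $W=0$, or $W$ is the graph of an $\mathfrak h$-isomorphism $P:V\to V'$.

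The translation parts of the elements of $\hat{\mathfrak h}$ define a $1$-cocycle $\mathfrak h\to(V\oplus V')/W$. By the result just quoted it is a coboundary. Thus there are $p\in V$ and $p'\in V'$ with

$$(A_ip+a_i,\ A_i'p'+a_i')\in W\quad\text{for }i=0,\dots,m.$$

If $W$ is the graph of $P$, then $x\mapsto p'+P(x-p)$ is an affine equivalence. If $W=0$, then $p$ and $p'$ are common equilibria, and Theorem 10 applies after a translation. Its alternative (a) is excluded by resonance.

(ii) The kernel of the projection $\hat{\mathfrak h}\to\mathfrak{aff}(V')$ can be identified with an ideal of $\mathfrak{aff}(V)$. Every nonzero ideal of $\mathfrak{aff}(V)$ contains all translations, so the kernel is zero by Proposition 13. Comparing dimensions, we find that $\Sigma'$ generates $\mathfrak{aff}(V')$. Now (i) applies, and $\Sigma$ has no common equilibrium. ∎

## 6 Structural stability and examples

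In this section we show that almost every system is uniformly hyperbolic or resonant, and we determine the structurally stable systems. Three examples then explain the role of the assumptions.

### 6.1 Structural stability

Let $\Sigma^\lambda$ be obtained from $\Sigma$ by replacing $A_0$ with $A_0-\lambda I$. For a word $w$ of duration $\tau$, let $g_w\in S_G$ be its transition matrix, with eigenvalues ordered by $|\rho_1|\ge\dots\ge|\rho_d|$. Put

$$\lambda_j(w)=\tau^{-1}\log|\rho_j|,\qquad\alpha_j=\inf_w\lambda_j(w),\qquad\beta_j=\sup_w\lambda_j(w).$$

Part (ii) of the next proposition is a version of the principle of Kassel and Potrie [13] that uniform eigenvalue gaps imply domination.

**Proposition 15.** *Let $\Sigma$ be projectively accessible.*

*(i) If $\alpha_j<\lambda<\beta_j$ for some $j$, then $\Sigma^\lambda$ is resonant.*

*(ii) If $\lambda\notin\bigcup_j[\alpha_j,\beta_j]$, then $\Sigma^\lambda$ is uniformly hyperbolic.*

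*In particular, $\Sigma^\lambda$ is resonant or uniformly hyperbolic for all but at most $2d$ values of $\lambda$.*

**Proof.** Projective accessibility does not depend on $\lambda$, so we may take $\lambda=0$.

(i) The continuous function $|\rho_j|$ takes values on both sides of $1$ on $S_G$. By Lemma 5(i) it takes the value $1$ on $\operatorname{int}S_G$.

(ii) There are $k\in\{0,\dots,d\}$ and $\delta>0$ such that $\lambda_j(w)\ge\delta$ for $j\le k$ and $\lambda_j(w)\le-\delta$ for $j>k$, for all words $w$. Let $j=k\pm1$ with $0\le j\le d$. The spectral radii of the exterior powers satisfy

$$r(\Lambda^jg_w)\le e^{-\delta\tau}r(\Lambda^kg_w).$$

Since $S_G$ has nonvoid interior, $\Lambda^jS_G$ and $\Lambda^jG$ span the same algebra. This algebra is semisimple, because exterior powers of an irreducible real representation are completely reducible. Its trace form is therefore nondegenerate. Hence there are finitely many words $f$ and constants $M_1,M_2,M$, independent of $w$, with

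$$\|\Lambda^jg_w\|\le M_1\max_f|\operatorname{tr}\Lambda^j(g_wg_f)|\le M_2e^{-\delta\tau}\max_fr(\Lambda^k(g_wg_f))\le Me^{-\delta\tau}\|\Lambda^kg_w\|.$$

For the singular values this means that $\sigma_k\ge M^{-1}e^{\delta\tau}$ if $k>0$ and $\sigma_{k+1}\le Me^{-\delta\tau}$ if $k<d$. By approximation these estimates hold for all matrices $\varphi(\tau,u)$ with $u\in\mathcal U$. This proves the assertion for $k=0$ and $k=d$.

For $0<k<d$ we apply Bochi and Gourmelon [4, Theorem A] to the time-one map. That theorem states that uniform exponential decay of $\sigma_{k+1}/\sigma_k$ for a continuous invertible cocycle over a compact base implies a dominated splitting, with dominating bundle of dimension $k$. The angle between the two bundles is bounded below. Hence, up to bounded factors, the $k$ largest singular values are those of the dominating bundle and the others are those of its complement. The estimates above now exclude nontrivial bounded solutions, and Theorem 3 applies. ∎

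For fixed $d$, $m$, and $\Omega$, identify the systems (1) with their coefficients in $\mathcal P=\mathfrak{aff}(V)^{m+1}$. A system is *structurally stable* if it is conjugate to all systems in some neighborhood in $\mathcal P$.

Recall from [8, Theorem 12] that the lifted linear flow on $\mathcal U\times V\times\mathbb R$ has exactly one Selgrade bundle which is not contained in $\mathcal U\times V\times\{0\}$. This is the central Selgrade bundle $\mathcal V_c^1$.

**Theorem 16.** *(i) There are disjoint open sets $\mathcal H,\mathcal R\subset\mathcal P$ whose union is dense and has full measure, with the following properties. The set $\mathcal H$ consists of the uniformly hyperbolic systems and splits into exactly $d+1$ conjugacy classes. The conjugacy class in $\mathcal P$ of any system in $\mathcal R$ is its affine equivalence class.*

*(ii) For every system in $\mathcal P$ the following are equivalent: it is structurally stable; it is uniformly hyperbolic; $\dim\mathcal V_c^1=1$.*

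**Proof.** (i) Uniform hyperbolicity is an open condition, and the assertion on $\mathcal H$ follows from Proposition 4.

The systems generating $\mathfrak{aff}(V)$ form a Zariski open set $\mathcal G$. To see that it is nonvoid, let $A_0$ be diagonal with positive entries $s_i$ such that the differences $s_i-s_j$, $i\ne j$, are distinct. Let all entries of $A_1$ equal $1$. These two matrices generate $\mathfrak{gl}(V)$. With $a_0=0$ and $a_1\ne0$ there is no common equilibrium. Since $H^1(\mathfrak{gl}(V),V)=0$, the generated Lie algebra contains a nonzero translation, hence all translations.

Let $\mathcal R$ be the set of systems in $\mathcal G$ with $\alpha_j<0<\beta_j$ for some $j$. It is open. Its elements are resonant by Proposition 15(i), so Theorem 14(ii) describes their conjugacy classes. On every line $\{\Sigma^\lambda\mid\lambda\in\mathbb R\}$ which meets $\mathcal G$, all but finitely many points lie in $\mathcal H\cup\mathcal R$. By Fubini's theorem this union has full measure, hence it is dense.

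(ii) The stable dimension is locally constant on $\mathcal H$, so uniformly hyperbolic systems are structurally stable. Conversely, an open set of mutually conjugate systems cannot meet $\mathcal R$, because $\operatorname{tr}A_0$ is invariant under affine equivalence. By (i) it meets $\mathcal H$, and by Proposition 4 it is contained in $\mathcal H$.

Uniform hyperbolicity implies $\dim\mathcal V_c^1=1$ by [8, Theorem 26]. Conversely, suppose that $\dim\mathcal V_c^1=1$. By [8, Theorem 12] this bundle is spanned by a continuous section $(e(u),1)$, and the other Selgrade bundles span $\mathcal U\times V\times\{0\}$. The last coordinate is constant along orbits, so growth and decay in $\mathcal V_c^1$ are uniformly bounded. By exponential separation, each of the other bundles is uniformly contracted or uniformly expanded. ∎

### 6.2 Examples

The first example shows that the rigidity in Theorem 10 need not be visible for any individual periodic control.

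**Example 17.** For $c>0$ consider

$$\ddot y=c\,u(t)\,y,\qquad u(t)\in[0,1].$$

The associated planar system generates $\mathfrak{sl}(2,\mathbb R)$. It is not uniformly hyperbolic, since $u=0$ admits constant solutions. For $u=0$ the equation does not depend on $c$. For every other periodic control the monodromy matrix has trace greater than $2$, so it is a saddle with positive eigenvalues. Thus, for each periodic control, the monodromy maps for different $c$ are topologically conjugate. Nevertheless, Theorem 10 shows that the control flows are pairwise nonconjugate, because $\operatorname{tr}(A_0A_1)=c$.

Next we show that projective accessibility cannot be replaced by irreducibility.

**Example 18.** For $c>0$ consider

$$\dot x=\begin{pmatrix}c&u(t)\\u(t)&-c\end{pmatrix}x,\qquad u(t)\in[-1,1].$$

Since $\frac d{dt}(x_1^2-x_2^2)=2c|x|^2$, there is no nontrivial bounded solution, and the system is uniformly hyperbolic. Choose continuous sections $e_-(u)$ and $e_+(u)$ of the stable and unstable bundles with $\det(e_-,e_+)=1$.

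The induced bilinear system on the symmetric square of $\mathbb R^2$ is irreducible. The section $e_-e_+$ is invariant, while $e_-^2$ and $e_+^2$ span a contracted and an expanded line bundle. By the proof of Proposition 4, the induced system is conjugate to $\dot x=\operatorname{diag}(-1,0,1)x$ for every $c$. Its drift matrix has the eigenvalues $0$ and $\pm2c$, so different values of $c$ give systems which are not similar.

The last example shows that resonance in Theorem 14 cannot be weakened to the failure of uniform hyperbolicity.

**Example 19.** Let $\mathbf 1=(1,1)^\top$, $A_1=\begin{pmatrix}-2&1\\0&-2\end{pmatrix}$, and $A_2=A_1^\top$. For $\varepsilon\ge0$ consider

$$\dot x=(u_1A_1+u_2A_2)x+(1+\varepsilon u_2)\mathbf 1,\qquad u(t)\in[0,1]^2.$$

The linear part generates $\mathfrak{gl}(2,\mathbb R)$. It vanishes for $u=0$, so it is not uniformly hyperbolic. An affine equivalence $Px+q$ between two of these systems must have $P$ scalar, $P\mathbf 1=\mathbf 1$, and $A_1q=0$. Hence different values of $\varepsilon$ give inequivalent systems. We claim that all of them are conjugate.

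Let $\varphi_u(t,s)$ be the transition matrix from time $s$ to time $t$, and put $r(s,t)=\int_s^t(u_1+u_2)$. For $s\le t$ this matrix is nonnegative, and

$$e^{-2r(s,t)}\mathbf 1\le\varphi_u(t,s)\mathbf 1\le e^{-r(s,t)}\mathbf 1. \tag{5}$$

Let $Q$ be the closed positive quadrant. By variation of constants, a solution which lies in $Q$ at some time lies in $\operatorname{int}Q$ at all later times. Moreover, every solution enters $Q$. Indeed, if $r(0,\infty)=\infty$, its homogeneous part tends to zero, while both components of the forced part are bounded below by a positive constant for $t\ge1$. If $r(0,\infty)<\infty$, the homogeneous part is bounded and both components of the forced part tend to infinity.

Hence $T(u,x)=\inf\{t\mid\psi(t,u)x\in Q\}$ lies in $[-\infty,\infty)$. It is continuous, since $T<t$ means $\psi(t,u)x\in\operatorname{int}Q$ and $T>t$ means $\psi(t,u)x\notin Q$. For $\varepsilon'\ge0$ define

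$$h_u(x)=x+(\varepsilon'-\varepsilon)\int_{T(u,x)}^0\varphi_u(0,s)\,u_2(s)\mathbf 1\,ds.$$

By (5), for $t\ge0$ the part of the integral over $s\le-t$ has maximum norm at most $e^{-r(-t,0)}$. If $T(u,x)=-\infty$, then $x\ge\int_{-\infty}^0e^{-2r(s,0)}ds\,\mathbf 1$, which forces $r(-\infty,0)=\infty$. The tails are therefore uniformly small near such a point, and $h$ is continuous.

The map $h$ sends a solution $x(\cdot)$ for $\varepsilon$ to a solution $y(\cdot)$ for $\varepsilon'$. If $T$ is finite, then $y(T)=x(T)\in\partial Q$. If $T=-\infty$, then for every $t$,

$$y(t)=\lim_{t_0\to-\infty}\Big[\varphi_u(t,t_0)x(t_0)+\int_{t_0}^t\varphi_u(t,s)(1+\varepsilon'u_2(s))\mathbf 1\,ds\Big]\in Q.$$

In both cases the entrance time is preserved. Exchanging $\varepsilon$ and $\varepsilon'$ therefore gives a continuous inverse, and $h$ is a conjugacy.
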